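\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Proximity of the EM and SEM Algorithm\\ on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bl\"omer, Bujna and Kuntze showed that, for Gaussian mixtures, an update of the
stochastic EM (SEM) algorithm is close to the EM update if the number $N$ of
points is large compared with their spread. We remove the spread. Consider $K$
components in $\R^D$ whose weights are not too small. On every data set, with
high probability, the SEM update is within squared distance $O(KD^2\ln N/N)$ of
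the exact EM update of a model that is equally close to the current one. Neither
this perturbation nor the logarithm can be avoided. Without any perturbation, for
points in general position, the squared Hellinger distances between the SEM and
EM updates in $T$ successive rounds sum to $O(TKD^2/N+G\ln(2/\delta))$ with
probability $1-\delta$. Here $G$ is logarithmic in an aspect ratio of the data.
Both terms are optimal up to constant factors.
\end{abstract}

\section{Introduction}
Gaussian mixtures are usually fitted with the Expectation-Maximization (EM)
algorithm \cite{dlr}. Each round divides every point fractionally among the
components and then refits them. The Stochastic EM (SEM) algorithm \cite{cd}
instead gives each point to one randomly drawn component, which makes refitting
cheaper. We ask how much this random rounding changes the update when the data
are chosen by an adversary.

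\paragraph{Related Work}
The classical theory of SEM is asymptotic \cite{ip,nielsen}. Bl\"omer, Bujna and
Kuntze \cite{bbk} compare one SEM update with one EM update on a fixed data set.
Their three theorems bound, with probability $1-\delta$, the difference in one
weight, one coordinate of a mean, and one entry of a covariance. Let $\Delta_i$
be the spread of the $i$-th coordinate and $r_k$ the total responsibility of
component $k$. Their bounds for means and covariances are never smaller than
$2\Delta_i\ln(2/\delta)/r_k$ and $2\Delta_i\Delta_j\ln(2/\delta)/r_k$. Thus one
point at $\sqrt N$ standard deviations makes the latter as large as the variance
itself. The journal version \cite{bbbk} covers further mixture families, again
for one update and under conditions on the input.

Non-asymptotic convergence rates for incremental stochastic variants of EM are
known under smoothness and boundedness assumptions \cite{kwml}. For exact EM,
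Kunstner, Kumar and Schmidt \cite{kks} avoid smoothness by charging the
Kullback-Leibler length of each step to the gain in likelihood. We borrow this
accounting. Chardon, Pathak and Zhivotovskiy \cite{cpz} bound likelihood ratios
in logistic regression, uniformly over designs, by Shtarkov sums and hyperplane
arrangements. Lemma~\ref{lem:sht} is a multiclass version of their argument.

\paragraph{Our Contribution}
First, Thm.~\ref{thm:one} recovers the estimates of \cite{bbk} up to constants
and removes the spread from the bound for the means. For the covariances, we show
that no data-independent bound of the original form exists. Our two main results
overcome this obstacle in different ways. Theorem~\ref{thm:all} bounds all
parameters in every round, with no dependence on the data, by letting EM start
from a slightly perturbed model. This is a mixed forward-backward error bound in
the sense of numerical analysis \cite{higham}. Theorem~\ref{thm:run} needs no
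perturbation and bounds the total error over a whole run. It rests on an ascent
property: a round of SEM loses only $O(KD^2)$ in total log-likelihood, whatever
$N$ and the data are. To our knowledge both main results are new.
Section~\ref{sec:eval} gives lower bounds for them.

\section{Stochastic EM Algorithm for Gaussian Mixtures}

\subsection{Gaussian Mixtures}\label{sec:gmm}
Fix $X=(x_1,\dots,x_N)$ with $x_n\in\R^D$. A model $\theta$ consists of weights
$w_k$ and Gaussian densities $\phi_k$ with means $\mu_k$ and covariances
$\Sigma_k\succ0$, for $k=1,\dots,K$. We write
\[
\ell(\theta)=\ln p(X|\theta),\qquad d=D+1,\qquad q=d(d+1)/2 ,
\]
so $q$ is the number of parameters of one component. The responsibilities are
$p_{nk}=w_k\phi_k(x_n)/\sum_lw_l\phi_l(x_n)$, and $r_k=\sum_np_{nk}$. The update
$\theta^{EM}=\EM(\theta)$ has weights $r_k/N$. Its $k$-th mean and covariance are
those of $X$ under the point masses $p_{nk}/r_k$.

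SEM assigns each $x_n$, independently, to component $k$ with probability
$p_{nk}$. Let $z_{nk}$ be the indicator of this event, $Y_k$ the multiset of
points assigned to $k$, and $c_k=|Y_k|$. The update $\theta^{SEM}$ has weights
$c_k/N$ and the empirical means and covariances of the $Y_k$.

\paragraph{Degenerate Components.}
Call $Y\subseteq X$ \emph{regular} if it affinely spans $\R^D$, and then let
$\phi_Y$ be the Gaussian with the mean and covariance of $Y$.
Theorems~\ref{thm:one} and~\ref{thm:all} concern the moments just defined,
singular or not. To continue a run, however, one needs a rule for irregular
$Y_k$. For Thm.~\ref{thm:run} and Prop.~\ref{prop:asc} we assume that $X$ is
regular and use the following one. The weight is still $c_k/N$. The component
keeps $\phi_k$, unless $\phi_X$ gives $Y_k$ a larger likelihood, in which case it
takes $\phi_X$.

Let $\zeta\ge d$ be the smallest number such that no hyperplane contains $\zeta$
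points of $X$. For points in general position, $\zeta=d$.

\subsection{Proximity of the Update Equations}

\begin{theorem}[Proximity of weights and means]\label{thm:one}
Fix $k$ and an $s$-dimensional space $\mathcal F$ of real functions on $\R^D$.
Let $L=2s\ln2+4\ln(1/\delta)$. With probability at least $1-\delta$, all
$f\in\mathcal F$ satisfy
\begin{equation}\label{eq:sn}
\textstyle\big(\sum_n(z_{nk}-p_{nk})f(x_n)\big)^2\le
L\sum_n|z_{nk}-p_{nk}|\,f(x_n)^2 .
\end{equation}
For the affine functions ($s=d$), this implies
$\big(\sqrt{w_k^{SEM}}-\sqrt{w_k^{EM}}\big)^2\le L/N$. If also $r_k>L$, then
$\nu=\mu_k^{SEM}-\mu_k^{EM}$ satisfies
\[
\nu\nu^T\preceq\frac{4L}{r_k-L}\cdot
\frac{c_k\Sigma_k^{SEM}+r_k\Sigma_k^{EM}}{c_k+r_k}\ .
\]
\end{theorem}

To treat all parameters at once, we measure them in the units of the current
model $\theta$, whose weights we take to be positive. With
$y=\Sigma_k^{-1/2}(x-\mu_k)$, let
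\[
\psi_k(x)=\big(1,\ y,\ (yy^T-I)/\sqrt2\big)\in\R^q ,
\]
where symmetric matrices carry the Frobenius inner product. The coordinates of
$\psi_k$ are orthonormal in $L^2(\phi_k)$. For another model $\theta'$ put
\[
u_k=\Sigma_k^{-1/2}(\mu_k'-\mu_k),\qquad
\Lambda_k=\Sigma_k^{-1/2}\Sigma_k'\Sigma_k^{-1/2},
\]
\[
m_k(\theta')=w_k'\E_{\phi_k'}\psi_k
=w_k'\big(1,\ u_k,\ (\Lambda_k+u_ku_k^T-I)/\sqrt2\big).
\]
We use the affine invariant distance
\[
\textstyle\|\theta'-\theta''\|_\theta^2=\sum_k\|m_k(\theta')-m_k(\theta'')\|^2/w_k ,
\]
which is given by the complete-data Fisher information at $\theta$.

\begin{theorem}[Proximity of complete updates]\label{thm:all}
Let $X$ be arbitrary and $L=Kq\ln(eNK)+\ln(1/\delta)$. With probability at least
$1-\delta$, for every $\lambda\ge400L/(N\min_kw_k)$ there is a Gaussian mixture
$\theta'$ with
\[
\|\theta'-\theta\|_\theta^2\le\frac{4L}{\lambda N}
\qquad\text{and}\qquad
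\|\theta^{SEM}-\EM(\theta')\|_\theta^2\le\frac{\lambda L}{N}\ .
\]
In particular, $\lambda=1$ is allowed if all weights are at least $400L/N$.
\end{theorem}

Along a run $\theta_0,\theta_1,\dots$ of SEM we use the squared Hellinger
distance
\[
\textstyle h^2(\theta',\theta)=\sum_k\int\big(\sqrt{w_k'\phi_k'}-\sqrt{w_k\phi_k}\big)^2\le2 .
\]
It controls weights, means and covariances, since
\begin{equation}\label{eq:par}
\begin{gathered}
\textstyle\sum_k\big(\sqrt{w_k'}-\sqrt{w_k}\big)^2\le h^2(\theta',\theta),\\
\textstyle\sum_kw_k\min\{1,\ \|u_k\|^2+\|\Lambda_k-I\|_F^2\}\le20\,h^2(\theta',\theta).
\end{gathered}
\end{equation}
Only finitely many models can occur in runs that start at $\theta_0$. Call
$G\ge1$ \emph{admissible} if their values $\ell(\theta)/N$ lie in an interval of
length $G$.

\begin{theorem}[Proximity along a run]\label{thm:run}
Let $G$ be admissible, $B=K(q+\zeta)$ and
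$h_t^2=h^2(\theta_{t+1},\EM(\theta_t))$. Then
$\E\sum_{t<T}h_t^2\le28BT/N+4G$. Moreover, with probability at least $1-\delta$,
simultaneously for all $T$,
\[
\sum_{t<T}h_t^2\le70\,\frac{BT}{N}+10\,G\ln\frac2\delta\ .
\]
If $\theta_0$ is fitted to a partition of $X$ into regular parts, then
\begin{equation}\label{eq:G}
\textstyle G=\ln K+D+\frac d2\ln\zeta+\ln(V_{\max}/V_{\min})
\end{equation}
is admissible, where $V_{\max}$ and $V_{\min}$ are the largest and the smallest
nonzero volume of a simplex with vertices in $X$.
\end{theorem}

The proof depends on the following substitute for the monotonicity of EM. Put
\[
W=\frac12\sum_k\big(\sqrt{c_k}-\sqrt{Nw_k}\big)^2
+\frac12\sum_{k:\,Y_k\text{ regular}}(c_k-d)\,\KL(\phi_{Y_k},\phi_k)\ \ge0 .
\]

\begin{proposition}[Ascent]\label{prop:asc}
For every $\theta$,
$\E\exp\big(W+\ell(\theta)-\ell(\theta^{SEM})\big)\le e^{7Kq}$. Hence
$\ell(\theta^{SEM})\ge\ell(\theta)-7Kq-\ln(1/\delta)$ with probability at least
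$1-\delta$.
\end{proposition}

\subsection{Remarks}

\paragraph{Comparison.}
Let $s=1$, $C=\max_n|f(x_n)|$ and $\tau^2=\sum_np_{nk}(1-p_{nk})f(x_n)^2$. The
sum on the right of \eqref{eq:sn} has mean $2\tau^2$ and independent terms in
$[0,C^2]$. By the Chernoff bound it is at most $4\tau^2+C^2\ln(1/\delta)$ with
probability $1-\delta$. For $f=1$, for a centered coordinate, and for a centered
product of coordinates, this gives the three deviation estimates of \cite{bbk} up
to constant factors.

Theorem~\ref{thm:run} needs no lower bound on the weights, and $B=O(KD^2)$
whenever $\zeta=O(D^2)$. For integer points of spread $\Delta$, Hadamard's
inequality and \eqref{eq:G} give $G=O(\ln K+D\ln(\zeta\Delta))$. So the spread
enters logarithmically, and only once per run. Our rule for degenerate components
plays no role before the first irregular $Y_k$. Up to that round, the
high-probability bound holds for any other rule as well.

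\paragraph{Limitations.}
As in \cite{bbk}, updates are compared round by round. We do not claim that
separate runs of EM and SEM stay close. Theorem~\ref{thm:all} measures errors
relative to the current components, so it says less about a component that
shrinks sharply. Theorem~\ref{thm:run} is informative only when $T$ exceeds a
multiple of $G$. We have not optimized the constants.

\subsection{Proof of the single-round bounds}

The first proof combines Panchenko's symmetrization \cite{panchenko} with a
Gaussian comparison for self-normalized sign sums, as in \cite{pinelis}.

\begin{proof}[of Theorem~\ref{thm:one}]
Drop the index $k$. Let $v_n\in\R^s$ list the values at $x_n$ of a basis of
$\mathcal F$. Put $U=\sum(z_n-p_n)v_n$ and $V=\sum|z_n-p_n|v_nv_n^T$. If $z'$ is
an independent copy of $z$, then $(U,V)$ is the conditional expectation, given
$z$, of
\[
\textstyle(U',V')=\big(\sum(z_n-z_n')v_n,\ \sum(z_n-z_n')^2v_nv_n^T\big).
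\]
The function $\Phi(U,V)=\sup_y(2y^TU-y^TVy)$ is convex. Given
$J=\{n:z_n\ne z_n'\}$, the nonzero differences form a vector $\xi$ of independent
uniform signs. Also $\Phi(U',V')=\|\Pi\xi\|^2$, where $\Pi$ projects orthogonally
onto $\{(y^Tv_n)_{n\in J}:y\in\R^s\}$. For a standard Gaussian vector $g$,
\[
\E e^{\|\Pi\xi\|^2/4}=\E e^{\langle\Pi g,\xi\rangle/\sqrt2}
\le\E e^{\|\Pi g\|^2/4}\le2^{s/2}.
\]
By the inequalities of Jensen and Markov, $\Phi(U,V)\le L$ with probability at
least $1-\delta$. Rescaling $y$ gives $(y^TU)^2\le Ly^TVy$, which is
\eqref{eq:sn}.

Now use $|z_n-p_n|\le z_n+p_n$. The choice $f=1$ gives $(c-r)^2\le L(c+r)$. Hence
$(\sqrt c-\sqrt r)^2\le L$, and $c>0$ if $r>L$. For $a\in\R^D$, the choice
$f(x)=a^T(x-\frac12\mu^{SEM}-\frac12\mu^{EM})$ gives
\[
\tfrac14(c+r)^2(a^T\nu)^2\le
L\,a^T(c\Sigma^{SEM}+r\Sigma^{EM})a+\tfrac L4(c+r)(a^T\nu)^2 .
\]
Rearranging proves the last claim. \qed
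\end{proof}

For $b=(b_1,\dots,b_K)\in\R^{Kq}$ let $f_k=\langle b_k,\psi_k\rangle$ and
\[
\textstyle p_{nk}(b)=p_{nk}e^{f_k(x_n)}\big/\sum_lp_{nl}e^{f_l(x_n)},\qquad
P_b(z)=\prod_{n,k}p_{nk}(b)^{z_{nk}} .
\]
Thus SEM draws $z$ from $P_0$.

\begin{lemma}[cf.\ \cite{cpz}]\label{lem:sht}
$\sum_z\sup_bP_b(z)\le(eNK)^{Kq}$.
\end{lemma}
\begin{proof}
Let $g_{nk}$ be independent standard Gumbel variables. Assigning each $x_n$ to
the $k$ that maximizes $\ln p_{nk}+f_k(x_n)+g_{nk}$ produces a sample from $P_b$.
So $\sup_bP_b(z)$ is at most the probability that some $b$ produces $z$ without
ties. For fixed $g$, the assignment is constant on each cell of an arrangement of
$m=N\binom K2$ hyperplanes in $\R^{Kq}$. The number of cells is at most
$\sum_{i\le Kq}\binom mi\le\binom{m+Kq}{Kq}\le(eNK)^{Kq}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:all}]
Let $F(b)=\ln(P_b(z)/P_0(z))$. By Lemma~\ref{lem:sht} and Markov's inequality,
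$\sup_bF(b)\le L$ with probability at least $1-\delta$. Assume this event. Put
$|b|^2=\sum_kw_k\|b_k\|^2$ and let $b$ maximize $F(b)-\lambda N|b|^2/2$. Then
\begin{equation}\label{eq:foc}
\textstyle\nabla_{b_k}F(b)=\sum_n(z_{nk}-p_{nk}(b))\psi_k(x_n)=\lambda Nw_kb_k .
\end{equation}
Since $F$ is concave,
$0=F(0)\le F(b)-\langle\nabla F(b),b\rangle\le L-\lambda N|b|^2$. Hence
$|b|^2\le L/(\lambda N)$, and $\sigma_k:=\|b_k\|\le1/20$ by the condition on
$\lambda$.

Take norms with respect to $\phi_k$, so that $\|f_k\|_2=\sigma_k$. By Gaussian
hypercontractivity \cite[Ch.~5]{janson}, a polynomial $f$ of degree at most two
satisfies $\|f\|_j\le(j-1)\|f\|_2$ for $j\ge2$. With $j!\ge e(j/e)^j$ we get
\[
\|e^{f_k}-1\|_2\le\sigma_k+\sum_{j\ge2}\frac{(2j\sigma_k)^j}{j!}
\le\sigma_k+\frac{4e\sigma_k^2}{1-2e\sigma_k}\le\frac74\sigma_k .
\]
In particular $\phi_ke^{f_k}$ is integrable, so it is a multiple of a Gaussian
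density. Define $\theta'$ by $w_k'\phi_k'=w_k\phi_ke^{f_k}/C$, where
$C=\sum_kw_k\E_{\phi_k}e^{f_k}\ge e^{-1/20}$. By Bessel's inequality, and because
the mean $C$ minimizes the mean squared deviation,
\[
\|\theta'-\theta\|_\theta^2\le\sum_kw_k\|e^{f_k}/C-1\|_2^2
\le C^{-2}\sum_kw_k\|e^{f_k}-1\|_2^2\le4|b|^2 .
\]
The responsibilities of $\theta'$ are the $p_{nk}(b)$. So \eqref{eq:foc} says
that $m_k(\theta^{SEM})-m_k(\EM(\theta'))=\lambda w_kb_k$. Therefore
$\|\theta^{SEM}-\EM(\theta')\|_\theta^2=\lambda^2|b|^2\le\lambda L/N$. \qed
\end{proof}

\subsection{Proof of the bounds along a run}

Write $v=(1,x^T)^T\in\R^d$ and represent a Gaussian $\phi$ by its moment matrix
$M=\E_\phi vv^T$. Then $\det M=\det\Sigma$ and $\KL(\phi,\phi')=\kappa(M,M')$,
where
\[
\kappa(M,M')=\tfrac12\big(\tr(M'^{-1}M)-d-\ln\det(M'^{-1}M)\big).
\]
The following covering bound does not depend on the number of matrices. This is
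why no factor $\ln N$ appears in Thm.~\ref{thm:run}.

\begin{lemma}\label{lem:cov}
Let $m\ge d$ and $M_0\succ0$. Every finite family of positive definite $d\times d$
matrices can be split into classes such that $\kappa(M,M')\le q/(6m)$ within each
class and
\[
\textstyle\sum_{\text{classes }\mathcal C}\ \max_{M\in\mathcal C}
e^{-m\kappa(M,M_0)}\le e^{4q}.
\]
\end{lemma}
\begin{proof}
By congruence invariance assume $M_0=I$. Let $\eps^2=d/(64m)\le1/64$, let
$\mathcal U$ be the set of symmetric matrices of operator norm at most $\eps$,
and let $\mathcal E(M)=\{M^{1/2}(I+H)M^{1/2}:H\in\mathcal U\}$. Repeatedly choose
as a center a remaining $M$ with smallest $\kappa(M,I)$. Remove, as its class,
all remaining $M'$ for which $\mathcal E(M')$ meets $\mathcal E(M)$. The centers
attain the maxima in the claim, and their sets $\mathcal E(M)$ are disjoint.

For $M,M'$ in one class, the eigenvalues of $M'^{-1}M$ lie in $[e^{-u},e^u]$,
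where $u=2\ln\frac{1+\eps}{1-\eps}\le4.07\eps\le0.51$. Since $d^2\le2q$,
\[
\kappa(M,M')\le\tfrac d2(e^u-1-u)\le0.3\,du^2\le5d\eps^2\le q/(6m).
\]

Let $\mathrm dA$ be Lebesgue measure on the entries $A_{ij}$, $i\le j$. The
measure $\omega(\mathrm dA)=\det(A)^{-(d+1)/2}\mathrm dA$ on positive definite
matrices is congruence invariant. Hence
\begin{align*}
\int_{\mathcal E(M)}e^{-m\kappa(A,I)}\omega(\mathrm dA)
&=e^{-m\kappa(M,I)}\int_{\mathcal U}e^{-\frac m2\tr(MH)}
\det(I+H)^{\frac{m-d-1}2}\,\mathrm dH\\
&\ge e^{-m\kappa(M,I)}(1-\eps^2)^{md/4}\vol\mathcal U ,
\end{align*}
where we paired $H$ with $-H$ and used the AM-GM inequality. Here
$(1-\eps^2)^{md/4}\ge e^{-q/126}$.

The multivariate gamma integral \cite[Sec.~2.1]{muirhead} gives
\[
\int_{A\succ0}e^{-m\kappa(A,I)}\omega(\mathrm dA)
=\Big(\frac{2e}m\Big)^{\frac{md}2}\pi^{\frac{d(d-1)}4}
\prod_{j=0}^{d-1}\Gamma\Big(\frac{m-j}2\Big)\le\Big(\frac{2\pi e}m\Big)^{q/2}.
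\]
For the inequality, note that $\Gamma(x)e^xx^{1/2-x}$ is decreasing, so that
$\Gamma(x)\le\sqrt{\pi e}\,(m/2)^{x-1/2}e^{-x}$ for $\frac12\le x\le\frac m2$.

To bound $\vol\mathcal U$, take a symmetric matrix with independent centered
Gaussian entries, of variance $1$ above and $2$ on the diagonal. Its largest
eigenvalue exceeds $2\sqrt d+a$ with probability at most $e^{-a^2/4}$
\cite[Thm.~II.11]{ds}. So its norm is at most $4\sqrt d$ with probability at
least $1-2e^{-d}\ge\frac12$. Its density is at most $\frac12(2\pi)^{-q/2}$. By
scaling,
\[
\vol\mathcal U\ge\big(2\pi\eps^2/(16d)\big)^{q/2}=\big(2\pi/(1024m)\big)^{q/2}.
\]
Summing over the disjoint sets $\mathcal E(M)$ bounds the sum in the claim by
$(1024e)^{q/2}e^{q/126}\le e^{4q}$. \qed
\end{proof}

The summation over classes at the end of the next proof resembles the covering
argument used for kernel regression in \cite{dw}.

\begin{proof}[of Proposition~\ref{prop:asc}]
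Let $\theta_z$ be the update for the assignment $z$, and let
$\gamma(z)=p(X,z|\theta_z)$. We must bound
$S=\sum_ze^{W(z)}p(X,z|\theta)/p(X|\theta_z)$.

The function $\chi(a,b)=a\ln(a/b)-a+b$, with $\chi(0,0)=0$, satisfies
$(\sqrt a-\sqrt b)^2\le\chi(a,b)\le(a-b)^2/b$. Let $\phi_k^z$ be the $k$-th
Gaussian of $\theta_z$. For any model $\theta'$,
\begin{equation}\label{eq:ratio}
\ln\frac{\gamma(z)}{p(X,z|\theta')}
=\sum_k\Big(\chi(c_k,Nw_k')+\sum_{x\in Y_k}\ln\frac{\phi_k^z(x)}{\phi_k'(x)}\Big).
\end{equation}
For regular $Y_k$ the inner sum equals $c_k\KL(\phi_{Y_k},\phi_k')$, because its
summand is a quadratic polynomial in $x$. For irregular $Y_k$ and
$\theta'=\theta$ it is nonnegative by the rule of Sec.~\ref{sec:gmm}. Therefore
$e^{W(z)}p(X,z|\theta)\le\gamma(z)\prod_kg_k(Y_k)$, where
\[
g_k(Y)=\exp\Big(-\tfrac12\big(\sqrt{|Y|}-\sqrt{Nw_k}\big)^2
-\tfrac{|Y|+d}2\,\KL(\phi_Y,\phi_k)\Big)
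\]
and the last term is omitted for irregular $Y$.

For each $k$ we split the subsets $Y\subseteq X$ into classes. First group them
by $j=\lfloor\sqrt{|Y|}\rfloor$. Within a group, $\chi(|Y'|,|Y|)\le4$. The
irregular sets of a group form at most two classes, according to whether they
lead to $\phi_k$ or to $\phi_X$. Split the regular sets by Lemma~\ref{lem:cov},
with $M_0$ the moment matrix of $\phi_k$ and $m=(\max\{j^2,d\}+d)/2$. These sets
satisfy $(|Y|+d)/2\ge m$ and $|Y|\le j^2+2j\le\frac32(j^2+2)\le3m$. Summing over
all groups,
\begin{equation}\label{eq:sumg}
\sum_{\text{classes}}\max g_k\le
\Big(1+2\sum_{i\ge0}e^{-i^2/2}\Big)(2+e^{4q})\le5e^{4q}.
\end{equation}

Write $z\sim z'$ if $Y_k$ and $Y_k'$ lie in the same class for every $k$. In this
case, \eqref{eq:ratio} for the assignment $z'$ and the model $\theta_z$ gives
$p(X,z'|\theta_z)\ge e^{-K(4+q/2)}\gamma(z')$. Consequently
\[
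\textstyle p(X|\theta_z)\ge e^{-K(4+q/2)}\sum_{z'\sim z}\gamma(z').
\]
So the ratios $\gamma(z)/p(X|\theta_z)$ sum to at most $e^{K(4+q/2)}$ over each
equivalence class. With \eqref{eq:sumg} and $q\ge3$ we obtain
$S\le(5e^{4+9q/2})^K\le e^{7Kq}$. Markov's inequality gives the second claim.
\qed
\end{proof}

\begin{lemma}\label{lem:drift}
For every $\theta$,
$N\E h^2(\theta^{SEM},\theta^{EM})\le4\E[\ell(\theta^{SEM})-\ell(\theta)]+28B$.
\end{lemma}
\begin{proof}
By Prop.~\ref{prop:asc} and Jensen's inequality,
$\E W\le\E[\ell(\theta^{SEM})-\ell(\theta)]+7Kq$. Let $W_k$ be the part of $W$
that belongs to component $k$. It suffices to show that this component
contributes at most $4\E W_k+13\zeta$ to the left side.

Write $c=c_k$ and $r=r_k$. If $r=0$ the contribution is zero. Otherwise it is at
most $2\E(\sqrt c-\sqrt r)^2+2\E[c\eta]$, where
\[
\textstyle\eta=\int\big(\sqrt{\phi_k^{SEM}}-\sqrt{\phi_k^{EM}}\big)^2
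\le\min\{2,\ \kappa(M^{SEM},M^{EM})\}.
\]
We have $\E(\sqrt c-\sqrt r)^2\le\Var(c)/r\le1$. If $r<2\zeta+2$, the
contribution is thus at most $2+4r\le13\zeta$.

Let $r\ge2\zeta+2$ and $a=\max\{c-\zeta,0\}$. Then
$c\eta\le2\zeta+a\kappa(M^{SEM},M^{EM})$, and $Y_k$ is regular whenever $a>0$.
Put $\bar M=\E[aM^{SEM}]/\E a$. Expanding $\kappa$ gives the usual bias-variance
identity
\[
\E[a\kappa(M^{SEM},M)]=\E[a\kappa(M^{SEM},\bar M)]+\E[a]\,\kappa(\bar M,M)
\]
for every $M\succ0$. Apply it to $M^{EM}$ and to the moment matrix of $\phi_k$.
Since $\zeta\ge d$, this yields
\[
\E[a\kappa(M^{SEM},M^{EM})]\le2\E W_k+r\,\kappa(\bar M,M^{EM}).
\]

It remains to compare $\bar M$ with $M^{EM}$. Let $g(i)=\max\{1-\zeta/i,0\}$ and
$g(0)=0$. Then $aM^{SEM}=g(c)\sum_nz_{nk}v_nv_n^T$, so
\[
\bar M=\frac{\sum_np_{nk}\beta_nv_nv_n^T}{\sum_np_{nk}\beta_n},\qquad
\beta_n=\E g(c+1-z_{nk})\in[\E g(c),\E g(c+1)].
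\]
Now $g(i+1)-g(i)\le\frac1{i+1}$, and
$\E\frac1{c+1}=\int_0^1\E y^c\,\mathrm dy\le\int_0^1e^{-r(1-y)}\mathrm dy\le\frac1r$.
So this interval has length at most $1/r$ and lower end at least
$1-(\zeta+1)/r\ge\frac12$. Hence the $\beta_n$ agree up to a factor $1+2/r$, and
the eigenvalues of $(M^{EM})^{-1}\bar M$ lie between $(1+2/r)^{-1}$ and $1+2/r$.
It follows that $r\kappa(\bar M,M^{EM})\le d/r\le1$. The contribution is at most
$4\E W_k+4\zeta+4$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:run}]
Summing Lemma~\ref{lem:drift} over the rounds gives the bound in expectation.
Next let $\ell^*$ be the largest log-likelihood that can occur, and put
\[
f_t=1+\frac{\ell^*-\ell(\theta_t)}{NG}\in[1,2],\qquad\lambda=\frac1{10G}.
\]
As $\lambda h_t^2\le\frac15$, we have
$e^{\lambda h_t^2}-1\le\frac54\lambda h_t^2$. Conditionally on the run up to
$\theta_t$, Lemma~\ref{lem:drift} gives
\[
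\E[e^{\lambda h_t^2}f_{t+1}]\le\E f_{t+1}+\frac{\E h_t^2}{4G}
\le f_t+\frac{7B}{NG}\le f_t\,e^{70\lambda B/N}.
\]
Thus $f_T\exp\big(\lambda\sum_{t<T}(h_t^2-70B/N)\big)$ is a nonnegative
supermartingale with initial value at most $2$. By Ville's maximal inequality it
stays below $2/\delta$ with probability at least $1-\delta$. This is the second
bound.

For \eqref{eq:G}, let $Y$ be regular with $c$ points. By the Cauchy-Binet
formula, $\det\Sigma_Y$ is $c^{-d}(D!)^2/d!$ times the sum of the squared simplex
volumes over all ordered $d$-tuples from $Y$. At least $(c/\zeta)^d$ tuples are
affinely independent. This is clear for $c<\zeta$, and otherwise there are at
least $c-\zeta+1\ge c/\zeta$ choices for each successive point. Hence
\[
\zeta^{-d}V_{\min}^2\le d!\,(D!)^{-2}\det\Sigma_Y\le V_{\max}^2 .
\]
Every Gaussian in the run has the form $\phi_Y$. So all values $\ln\max\phi_k$
lie in one interval $[\alpha,\alpha']$ of length
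$\frac d2\ln\zeta+\ln(V_{\max}/V_{\min})$, and $\ell\le N\alpha'$.

Conversely, for a model $\theta_z$ obtained from $z$ we have
$\ell(\theta_z)\ge\ln p(X,z|\theta_z)$. Using $\phi_X$ on the irregular parts can
only decrease the right side. The squared Mahalanobis distances then sum to at
most $ND$ over the regular parts, and to at most $ND$ over the irregular ones.
The weights contribute at least $-N\ln K$. Hence $\ell\ge N(\alpha-\ln K-D)$.
\qed
\end{proof}

\begin{proof}[of \eqref{eq:par}]
Let $\rho=\int\sqrt{\phi_k\phi_k'}$ and $x=1-\rho^2$. The $k$-th term of $h^2$ is
$w_k+w_k'-2\rho\sqrt{w_kw_k'}$. It is at least $(\sqrt{w_k'}-\sqrt{w_k})^2$ and
at least $w_kx$. So we may assume $x\le1/20$. If $\lambda_i$ are the eigenvalues
of $\Lambda_k$, a Gaussian integral gives
\[
\textstyle\rho^{-4}=\exp\big(u_k^T(I+\Lambda_k)^{-1}u_k\big)
\prod_i\big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\big).
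\]
Since $\rho^{-4}-1\le\frac94x<\frac18$, all $\lambda_i<2$. Therefore
$\frac13\|u_k\|^2+\frac18\|\Lambda_k-I\|_F^2\le\frac94x$. \qed
\end{proof}

\section{Evaluation of the Bounds}\label{sec:eval}
We evaluate the bounds analytically on three families of data sets.

\subsection{A Single Outlier}
The first family shows that Thm.~\ref{thm:all} fails with $\theta'=\theta$. For
$N=2800$, where $70B/N=\frac14$, it also shows that the second term of
Thm.~\ref{thm:run} is optimal up to a constant.

\begin{proposition}
Let $K=2$, $D=1$, and let $N\ge4$ be even. There is $c_N>0$ with the following
property. For every large $G$ there are $N$ distinct points and a model
$\theta_0$, with $G$ admissible, such that with probability at least $\delta$
each of the first $\lfloor c_NG\ln(1/\delta)\rfloor$ rounds has
$h_t^2\ge\frac12$ and $\|\theta_{t+1}-\EM(\theta_t)\|_{\theta_t}\ge1$.
\end{proposition}
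\begin{proof}
Let $n=N/2$. Let $Y_1$ consist of $n$ distinct points with mean $0$ and variance
$1$. Let $Y_2=\{y,R,2R,\dots,(n-1)R\}$ with $R=Ae^{y^2/2}/y^2$. Fit $\theta_0$ to
this partition, fix $A$, and let $y\to\infty$.

On $Y_1\cup\{y\}$, the values $R\phi_2(x)$ tend to a constant $\eta>0$ that
depends only on $n$. So the responsibility of component $1$ for $y$ is
$(1+o(1))A'/y^2$, where $A'=A/(\sqrt{2\pi}\eta)$. The probability of changing
sides is $O(1/R)$ for the points of $Y_1$ and $O(Re^{-R^2/2})$ for the multiples
of $R$. Hence the first component of $\EM(\theta_0)$ has limiting weight
$\frac12$, mean $0$ and variance $1+A'/n$. For large $A$, the two distances
between $\theta_0$ and $\EM(\theta_0)$ are as large as claimed.

For large $y$, a round of SEM reproduces $\theta_0$ with probability at least
$e^{-3A'/y^2}$, and $G=y^2$ is admissible by \eqref{eq:G}. Take $c_N=1/(3A')$.
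\qed
\end{proof}

\subsection{Points on the Moment Curve}
The second family shows that the factor $\ln N$ in Thm.~\ref{thm:all} is
necessary. Vandermonde designs are also used for the lower bound in \cite{cpz}.

\begin{proposition}
Let $K=2$ and $D=6$. There is $c>0$ such that, for infinitely many $N$, some $X$
and some $\theta$ with equal weights have the following property. With
probability at least $\frac1{10}$, no model $\theta'$ has both
$\|\theta'-\theta\|_\theta$ and $\|\theta^{SEM}-\EM(\theta')\|_\theta$ at most
$\eps=c\sqrt{\ln N/N}$.
\end{proposition}
\begin{proof}
Let $n$ be large, $N=n^2+\binom n2$, $\beta=\sqrt{N\ln N}$ and
$\gamma_i=(i,i^2,i^3,i^4)$. The data consist of $n$ copies of each $a_i$,
$1\le i\le n$, and one copy of each $a_{ij}$, $1\le i<j\le n$, where
\[
a_i=\Big(R^2,\frac{\gamma_i}R,0\Big),\qquad
a_{ij}=\Big(R^2,\frac{\gamma_i+\gamma_j}{2R},\frac\beta{R^2}\Big).
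\]
Both covariances of $\theta$ are $I$. The means are $0$ and $\mu e_1$, where
$\mu$ is the smaller root of $\mu R^2-\mu^2/2=\ln(N-1)$. Each point then goes to
component $1$ with probability $1/N$. So $Y_1$ is a single point $a_{ij}$ with
probability at least $\binom n2/(eN)\ge\frac1{10}$.

Fix such a $Y_1$ and let $c\le\frac13$. Suppose that a model $\theta'$ as in the
statement exists along a sequence $R\to\infty$. Pass to a subsequence on which
its responsibilities for component $1$ converge, say to $p'$. The second distance
bound allows an error of at most $N\eps=c\beta$ in the weighted sum of $\psi_1$.
Consider the coordinates of $\psi_1$ that come from the first row of $xx^T$. They
show that $p'$ has total mass $1$, that it gives the $\gamma$-vectors the mean
$(\gamma_i+\gamma_j)/2$, and that it has mass at least $1-c$ on the points with
two indices.

The affine function with value $(s-i)^2(s-j)^2$ at $\gamma_s$ is nonnegative on
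the data and vanishes only at $a_i,a_j,a_{ij}$. So $p'$ is supported there.
Therefore $p'(a_{ij})\ge1-c$, and each copy of $a_i$ or $a_j$ has mass at most
$c/n$. For large $R$, the quadratic polynomial
$g=\ln\big(w_1'\phi_1'/(w_2'\phi_2')\big)$ thus satisfies
\[
g(a_{ij})-\tfrac12g(a_i)-\tfrac12g(a_j)\ge\ln n .
\]

On the other hand, $\|\theta'-\theta\|_\theta\le\eps$ implies that the quadratic
coefficients of $g$ are $O(\eps)$ and the linear ones are $O(1)$, with absolute
constants. On the left side every monomial cancels or tends to zero, except the
product of the first and last coordinate. That one contributes
$O(\eps\beta)=O(c\ln n)$. For small $c$ this is a contradiction. As there are
finitely many pairs $i<j$, every large $R$ works. \qed
\end{proof}

\subsection{Overlapping Gaussians}
The last family shows that the first term of Thm.~\ref{thm:run} is optimal up to
an absolute constant, for all $K\ge2$ and all $D$.

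\begin{proposition}
There is a mixture $\theta^*$ such that almost every sequence of independent
samples from it satisfies the following for all large $N$. Let $X$ be the first
$N$ points, and fit $\theta_0$ to their true labels. Then $\zeta=d$, some
$G=O(N^{d+2})$ is admissible, and
$\E h_t^2\ge(K-1)q/(5N)$ for all $t\le e^{\sqrt N}$.
\end{proposition}
\begin{proof}
Let $\theta^*$ have equal weights, covariances $I$ and means $k\eta e_1$, where
$\eta>0$. Samples are almost surely in general position. The logarithm of the
volume of a random simplex is integrable, so \eqref{eq:G}, Markov's inequality
and the Borel-Cantelli lemma give the bound on $G$.

Define $\psi_k$ from $\theta^*$ and use $(\sqrt K\,m_k(\theta))_k$ as coordinates
of $\theta$. Let $\Psi(x,k)\in\R^{Kq}$ have $\sqrt K\psi_k(x)$ in block $k$ and
zeros elsewhere, so that $\E\Psi\Psi^T=I$ under $\theta^*$. For $x$ drawn from
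$\theta^*$, put
\[
F(\theta)=\E_x\E[\Psi\,|\,x,\theta],\qquad
J(\theta)=\E_x\Cov(\Psi\,|\,x,\theta).
\]
As $\eta\to0$, all responsibilities tend to $1/K$, so
$\tr J(\theta^*)\to(K-1)q$ by dominated convergence. Fix $\eta$ with
$\tr J(\theta^*)>\frac45(K-1)q$.

The population EM map $F$ fixes $\theta^*$ and has derivative $J(\theta^*)$
there; this is the missing information formula of \cite{dlr}. A tangent vector
$b\ne0$ has $\E\langle b,\Psi\rangle=0$ and
\[
b^TJ(\theta^*)b=\|b\|^2-\E_x\big(\E[\langle b,\Psi\rangle\,|\,x,\theta^*]\big)^2<\|b\|^2 ,
\]
because the functions $e^{k\eta(x)_1}$ are linearly independent over the
polynomials. So $F$ maps every small closed ball $U$ around $\theta^*$ into its
interior.

Almost surely, $\theta_0\to\theta^*$, $\max_n\|x_n\|^2=O(\ln N)$, and the sample
versions of $F$ and $J$ converge uniformly on $U$. By Hoeffding's inequality, a
round started in $U$ leaves $U$ with probability $e^{-\Omega(N/\ln^2N)}$. Hence
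the run stays in $U$ for $e^{\sqrt N}$ rounds with probability $1-o(1)$.

Finally, take any sequence of current models converging to some $\theta\in U$. By
Lindeberg's theorem, $\sqrt N(\theta^{SEM}-\theta^{EM})$ converges in law to a
centered Gaussian with covariance $J(\theta)$. To second order, $h^2$ is one
quarter of the quadratic form of the complete-data Fisher matrix $\mathcal I$.
Fatou's lemma gives
\[
\liminf N\E h^2(\theta^{SEM},\theta^{EM})\ge
\tfrac14\tr\big(\mathcal I(F(\theta))J(\theta)\big).
\]
The right side is continuous and $\mathcal I(\theta^*)=I$. So its minimum over a
small ball $U$ exceeds $(K-1)q/5$. Compactness of $U$ completes the proof. \qed
\end{proof}

\end{document}
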